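# The Value of Completeness in Vehicle Energy Management: Sharp Bounds for Buffers on a Common Node

Claude

*Autonomous unpublished manuscript*

***Abstract*—Complete Vehicle Energy Management (CVEM) optimizes all energy buffers of a vehicle together. We ask by what factor the resulting fuel saving can exceed the sum of the savings that the buffers achieve one at a time. We consider any number of charge-sustaining integrators with constant limits, connected to one node that is supplied through a time-invariant convex fuel curve. For lossless buffers and a quadratic fuel curve, the factor is at most one. If the curvature of the fuel curve varies by a ratio $\kappa$ and the limits are symmetric, the worst-case factor has order $\kappa^{1/3}$ for lossless buffers. With quadratic converter losses and a bounded ratio of marginal fuel costs, it has order $\kappa^{2/5}$. For arbitrary convex fuel curves and symmetric lossless buffers, it has order $\sqrt K$ on a horizon of $K$ steps. Two buffers suffice to attain all three orders.**

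## I. INTRODUCTION

A modern vehicle contains several devices that can store energy for a while. Complete Vehicle Energy Management (CVEM) schedules all of them in one optimal control problem. In the model of Padilla, Belgioioso and Donkers [1], see also [2], the subsystems are linear buffers and quadratic converters, and one aim is that subsystems can be added or removed easily. This raises a question about the model itself. If each buffer saves little fuel when managed alone, can managing them together save a lot?

A mechanism for such a gain is well known. A supercapacitor can catch short power peaks and hand the energy to a slower battery. Optimal control of this pair is studied in [3], and the role of transfers between stores is discussed in [4]. The profiles that a group of lossless stores can deliver are described through generalized polymatroids in [5]. The closest work to our question is [6], which gives conditions, to be checked on the instance, for the value of storage in a power network to be submodular. To our knowledge, the worst-case ratio between joint and separate savings has not been determined, even for two buffers.

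In this paper, we bound this ratio for charge-sustaining integrators with constant limits on a common node, with a time-invariant convex fuel curve. The results are listed below. Here, $\kappa$ is the ratio of the largest to the smallest curvature of the fuel curve. The factor $\gamma$ equals one for lossless buffers, and otherwise bounds the ratio of the largest to the smallest marginal fuel cost.

| Fuel curve | Buffers | Upper bound on the ratio |
|---|---|---|
| quadratic | any limits, quadratic losses | $\gamma$ |
| curvature ratio $\kappa$ | symmetric, lossless | $76\,\kappa^{1/3}$ |
| curvature ratio $\kappa$ | symmetric, quadratic losses | $210\,\gamma\,\kappa^{2/5}$ |
| any convex curve | symmetric, lossless | $2\sqrt K$ |

No bound depends on the number of buffers, and only the last depends on the horizon $K$. All three exponents are optimal. The first bound rests on a fact of separate interest: two buffers with quadratic operating costs that respond optimally to the same prices are never negatively correlated. The other bounds merge the prices of the separate problems into a single price.

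Some tools are borrowed. Acute-angle conditions are classical for sums of monotone operators [7]. Lemma 2(i) is a form of Veinott's majorization property of optimal flows [8], and the level-set treatment of total variation problems follows [9].

*Nomenclature:* We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$. Scalar functions act on vectors componentwise. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1_A$ is the indicator vector of a set of times $A$. The total variation of $\pi\in\mathbb R^K$ is $\mathrm{TV}(\pi)=\sum_{k=1}^{K-1}|\pi_k-\pi_{k-1}|$, and $N(A)=\mathrm{TV}(\mathbf 1_A)$. The convex conjugate of $f$ is $f^*$.

## II. SAVINGS IN THE CVEM PROBLEM

This section defines the saving of a group of buffers and compares it with the value of a convex problem. We then settle the case of a quadratic fuel curve.

### A. Power Network Model

At time $k\in\{0,\dots,K-1\}$, buffer $m\in\mathcal M$ releases the power $u_{m,k}$, and its converter draws the power $y_{m,k}$ from the network, where

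$$x_{m,k+1}=x_{m,k}-u_{m,k},\qquad \underline x_m\le x_{m,k}\le\overline x_m,\qquad x_{m,K}=x_{m,0},\tag{1a}$$

$$\underline u_m\le u_{m,k}\le\overline u_m,\tag{1b}$$

$$y_{m,k}=\tfrac12q_mu_{m,k}^2-u_{m,k}.\tag{1c}$$

The initial state is given and lies within its bounds, $q_m\ge0$, and $\underline u_m\le0\le\overline u_m$. Up to scaling of the state, this is the battery model of [1, §IV]. A buffer is *lossless* if $q_m=0$. It is *symmetric* if its bounds read $|u_{m,k}|\le p_m$ and $|x_{m,k}-x_{m,0}|\le E_m$, with $p_m,E_m>0$.

*Assumption 1:* All buffers are connected to one node, with load $w\in\mathbb R^K$. The rest of the network supplies a power $e$ to this node at the fuel rate $F(e)$, where $F:\mathbb R\to\mathbb R$ is convex and does not depend on time. $\square$

One quadratic engine that stays within its limits gives a quadratic $F$. Several engines give a piecewise quadratic $F$. A linear engine on a dissipating node, that is, a node with a brake, gives $F(e)=e^+$.

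Let $J(S)$ be the global minimum of $\sum_kF(w_k+\sum_{m\in S}y_{m,k})$ subject to (1). The *saving* of a group $S\subseteq\mathcal M$ is

$$V(S)=J(\emptyset)-J(S).$$

Our aim is to compare $V(\mathcal M)$ with $\sum_mV(\{m\})$.

Fix an interval $I$ that contains $w_k-\sum_mu_{m,k}$ and $w_k+\sum_my_{m,k}$ for all $k$ and all inputs satisfying (1b). Only the values of $F$ on $I$ matter.

*Assumption 2:* Either all buffers are lossless, and we set $\gamma=c=1$, or there are $c>0$ and $\gamma\ge1$ such that the slopes of $F$ on $I$ lie in $[c,\gamma c]$. $\square$

Both assumptions hold throughout the paper.

### B. A Formulation with Priced Losses

It is convenient to charge the converter losses at the fixed price $c$. Put $r_m=cq_m$. Let $\psi_m(v)=\frac12r_mv^2$ on $[\underline u_m,\overline u_m]$, and $\psi_m=\infty$ elsewhere. Let $f_m(u_m)=\sum_k\psi_m(u_{m,k})$ if (1a) holds, and $f_m(u_m)=\infty$ otherwise. Define

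$$G(u)=\sum_k\big(F(w_k)-F(w_k-u_k)\big),\qquad U(S)=\max_{\{u_m\}}\;G\Big(\sum_{m\in S}u_m\Big)-\sum_{m\in S}f_m(u_m).\tag{2}$$

The function $G$ is concave, and $G(0)=0$.

*Lemma 1:* For every $S\subseteq\mathcal M$, we have $U(S)/\gamma\le V(S)\le U(S)$.

*Proof:* Consider schedules with sum $u$ and total loss $\ell=\frac12\sum_m q_m\|u_m\|^2$. Their true saving lies between $G(u)-\gamma c\ell$ and $G(u)-c\ell$, which gives the upper bound. The schedules $u_m/\gamma$ are also admissible. They save at least $G(u/\gamma)-c\ell/\gamma\ge(G(u)-c\ell)/\gamma$. $\blacksquare$

The definition of $U$ makes sense for every convex $F$ and all $r_m\ge0$, and we use it in this generality. Since $F$ is finite, Fenchel duality gives

$$U(S)=\min_\lambda\;D(\lambda)+\sum_{m\in S}f_m^*(\lambda),\qquad D(\lambda)=\sum_k\big(F(w_k)+F^*(\lambda_k)-\lambda_kw_k\big).\tag{3}$$

We call $\lambda$ a *price*. Each $f_m^*$ and each summand of $D$ is nonnegative. Moreover,

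$$G(u)\le D(\lambda)+\langle\lambda,u\rangle\qquad\text{for all }u,\lambda.\tag{4}$$

A maximizer of $\langle\lambda,u_m\rangle-f_m(u_m)$ is a *best response* to $\lambda$. If $F$ is differentiable, optimal schedules in (2) are best responses to the common price $F'(w-\sum_m u_m)$.

The constraints are linear, so a best response has a costate $\pi_m\in\mathbb R^K$ with $\lambda_k-\pi_{m,k}\in\partial\psi_m(u_{m,k})$ and

$$\pi_{m,k}>\pi_{m,k-1}\ \Rightarrow\ x_{m,k}=\overline x_m,\qquad \pi_{m,k}<\pi_{m,k-1}\ \Rightarrow\ x_{m,k}=\underline x_m.\tag{5}$$

We will also use summation by parts. For any $\chi\in\mathbb R^K$ and any admissible $u_m$,

$$\langle\chi,u_m\rangle=\sum_{k=1}^{K-1}(\chi_k-\chi_{k-1})(x_{m,k}-x_{m,0}).\tag{6}$$

### C. Quadratic Fuel Curves

Under a common price, one buffer may charge while another discharges. The next lemma shows that such periods never dominate.

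*Lemma 2:* Let $u_1,u_2$ be best responses of two buffers to the same price $\lambda$.

(i) For every nondecreasing $g:\mathbb R\to\mathbb R$, we have $\langle g(\lambda),u_1\rangle\ge0$.

(ii) If $r_1,r_2>0$, then $\langle u_1,u_2\rangle\ge0$.

*Proof:* (i) Since $0\in\partial\psi_1(0)$, we have $(\lambda_k-\pi_{1,k})u_{1,k}\ge0$. Hence $\langle g(\lambda),u_1\rangle\ge\langle g(\pi_1),u_1\rangle$, and the latter is nonnegative by (5) and (6).

(ii) We have $u_{m,k}=\varphi_m(\lambda_k-\pi_{m,k})$, where $\varphi_m=(\psi_m^*)'$ is nondecreasing and $\varphi_m(0)=0$. Put $d=\pi_1-\pi_2$. Times with $d_k=0$ contribute nonnegative terms to $\langle u_1,u_2\rangle$. Since the two buffers can be interchanged, it suffices to show that the times with $d_k>0$ have a nonnegative total.

Let $t\ge0$, and let $A$ be a maximal interval of $\{k:d_k>t\}$. We claim that

$$\langle\mathbf 1_A,u_1\rangle\ge0\qquad\text{or}\qquad\langle\mathbf 1_A,u_2\rangle\le0.\tag{7}$$

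If $A$ starts after time $0$, then $d$ rises at its start. By (5), buffer 1 is then full or buffer 2 is empty, which gives (7). If $A$ ends before time $K-1$, then $d$ falls at its end. Buffer 1 is then empty or buffer 2 is full, which again gives (7). If $A$ is the whole horizon, both sums vanish.

Any two of these intervals are nested or disjoint. Split $d^+=\int_0^\infty\mathbf 1_{\{d>t\}}\,dt$ as $\alpha+\beta$, where $\alpha$ collects the intervals satisfying the first inequality in (7), and $\beta$ collects the others. By nestedness, each set $\{\alpha>t\}$ with $t\ge0$ is a disjoint union of intervals of the first kind, and likewise for $\beta$ and the second kind. Therefore the nonnegative vectors $a=\varphi_2(\alpha)$ and $b=-\varphi_1(-\beta)$ satisfy

$$\langle a,u_1\rangle\ge0,\qquad\langle b,u_2\rangle\le0.\tag{8}$$

Both vectors vanish outside $\{d>0\}$.

Now let $d_k>0$ and put $\xi=\lambda_k-\pi_{1,k}$. Then

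$$u_{1,k}+b_k=\varphi_1(\xi)-\varphi_1(-\beta_k),\qquad u_{2,k}-a_k=\varphi_2(\xi+\beta_k+\alpha_k)-\varphi_2(\alpha_k).$$

Each expression is zero or has the sign of $\xi+\beta_k$, so their product is nonnegative. This yields $u_{1,k}u_{2,k}\ge a_ku_{1,k}-b_ku_{2,k}$. Summing over $\{d>0\}$ and using (8) completes the proof. $\blacksquare$

*Theorem 1:* If $F$ is quadratic on $I$, then every partition $S_1,\dots,S_n$ of $\mathcal M$ satisfies

$$U(\mathcal M)\le\sum_iU(S_i),\qquad V(\mathcal M)\le\gamma\sum_iV(S_i).$$

*Proof:* Since $U$ is continuous in the coefficients $r_m$, we may assume that they are positive. We may also take $F$ quadratic on $\mathbb R$, with $F''=L$. Then $G(u)=\langle F'(w),u\rangle-\frac L2\|u\|^2$.

Take optimal schedules for $U(\mathcal M)$, and put $v_i=\sum_{m\in S_i}u_m$. Lemma 2(ii) gives $\|\sum_iv_i\|^2\ge\sum_i\|v_i\|^2$, so $G(\sum_iv_i)\le\sum_iG(v_i)$. This proves the first inequality. The second follows from Lemma 1. $\blacksquare$

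*Remark 1:* The limits must be constant. Take $F(e)=e^2/2$ and $w=(-1,0,1)$, with one lossless buffer available at times $0,1$ and another at times $1,2$. Each saves $1/4$ alone, and together they save $1$.

*Remark 2:* Without a common node, the ratio is unbounded. Place a quadratic engine with $F',F''>0$ and a lossless buffer on a node with load $(e-1,e+1)$. Place a second lossless buffer on a node with load $(1,-1)$. Join the nodes by a converter with loss coefficient $q$.

The first buffer alone saves nothing. With the schedule $(v,-v)$, the second saves at most $2qF'(e+q/2)v-F''v^2$, whose maximum is $O(q^2)$. Together they cancel the flow between the nodes and save at least $qF'(e)$. Now let $q\to0$.

## III. BOUNDS FOR GENERAL FUEL CURVES

By (3), a small separate saving is certified by a price $\lambda_m$, which differs from buffer to buffer. In this section, we merge these prices into a certificate for the joint problem. All buffers are now symmetric. Then $f_m^*$ is even, and (6) gives

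$$f_m^*(\lambda)=\min_\pi\;\sum_k\psi_m^*(\lambda_k-\pi_k)+E_m\mathrm{TV}(\pi).\tag{9}$$

### A. Merging the Prices

At each price level, we average the costates that cross this level least often. Buffers that receive their full weight are controlled through their power, and the others through their capacity.

*Lemma 3:* Let $u_m$ be admissible schedules, and let $\lambda_m$ be arbitrary prices. Put

$$u=\sum_mu_m,\quad \Lambda=\sum_mf_m(u_m),\quad H=\sum_mf_m^*(\lambda_m),\quad Z_k=\max_m|\lambda_{m,k}|.$$

Then

$$\sum_k\min_m(\lambda_{m,k}u_k)\le\Lambda+4H+8\big(H\|Z\|^2\|u\|^2\big)^{1/3}.\tag{10}$$

*Proof:* Let $\pi_m$ attain the minimum in (9) at $\lambda_m$, and put $h_k=\sum_m\psi_m^*(\lambda_{m,k}-\pi_{m,k})$. Thus $H=\sum_kh_k+\sum_mE_m\mathrm{TV}(\pi_m)$. Let $\underline\lambda$ and $\overline\lambda$ be the componentwise minimum and maximum of the $\lambda_m$.

For $t>0$, write $\varphi_m(t)=(\psi_m^*)'(t)=\min\{t/r_m,p_m\}$, read as $p_m$ if $r_m=0$. Fix a parameter $s>0$.

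*Step 1: construction.* For each $t>0$, order the buffers by increasing $N(\{\pi_m>t\})$, breaking ties by index. Distribute a unit weight in this order, giving buffer $m$ as much as possible subject to

$$\omega_m(t)\le\frac{\varphi_m(t)}{st}.$$

Call $m$ *saturated* if equality holds. Let $\omega_0(t)$ be the weight left over, which can be positive only if all buffers are saturated. Define

$$\chi_t=\sum_m\omega_m(t)\mathbf 1_{\{\pi_m>t\}}+\omega_0(t)\mathbf 1_{\{\underline\lambda>t\}}\in[0,1]^K,\qquad\eta=\int_0^\infty\chi_t\,dt.$$

If $m$ is not saturated, all the weight lies on $m$ and its predecessors. Hence (6) gives $\langle\chi_t,u_m\rangle\le E_mN(\{\pi_m>t\})$. If $m$ is saturated, we use instead

$$\langle\chi_t,u_m\rangle\le\varphi_m(t)\sum_k\chi_{t,k}+\sum_k(u_{m,k}-\varphi_m(t))^+.$$

The values $\varphi_m(t)$ of the saturated buffers sum to at most $st$. Also, $\int_0^\infty(v-\varphi_m(t))^+dt=\psi_m(v^+)$ for $|v|\le p_m$. Summing over $m$ and integrating over $t$ gives

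$$\langle\eta,u\rangle\le\sum_mE_m\mathrm{TV}(\pi_m^+)+\sum_{m,k}\psi_m(u_{m,k}^+)+s\sum_k\int_0^\infty t\chi_{t,k}\,dt.\tag{11}$$

*Step 2: pointwise estimates.* Since $\varphi_m(t)$ is nondecreasing and $\varphi_m(t)/t$ is nonincreasing,

$$s\min\{z,t\}\,\omega_m(t)\le\varphi_m(z)\qquad\text{for all }z,t>0.\tag{12}$$

Fix $k$, and put $a=\underline\lambda_k^+$ and $b=\overline\lambda_k^+$. For $t>b$, only buffers with $\pi_{m,k}>t$ contribute to $\chi_{t,k}$, and these satisfy $t-b\le\pi_{m,k}-\lambda_{m,k}$. For $0<t<a$, only buffers with $\pi_{m,k}\le t$ contribute to $1-\chi_{t,k}$, and these satisfy $a-t\le\lambda_{m,k}-\pi_{m,k}$. Applying (12) with $z=t-b$ and $z=a-t$, respectively, and integrating, we obtain

$$\int_b^\infty(t-b)\chi_{t,k}\,dt\le\frac{h_k}s,\qquad\int_0^a\min\{t,a-t\}(1-\chi_{t,k})\,dt\le\frac{h_k}s.\tag{13}$$

Since $0\le\chi_{t,k}\le1$, the two left-hand sides are at least

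$$\tfrac12\Big(\int_b^\infty\chi_{t,k}\,dt\Big)^2\qquad\text{and}\qquad\tfrac14\Big(\int_0^a(1-\chi_{t,k})\,dt\Big)^2.$$

Thus $\eta_k$ lies within $2\sqrt{h_k/s}$ of $[a,b]$. Splitting the last integral in (11) at $2b$ and using (13) also gives

$$s\int_0^\infty t\chi_{t,k}\,dt\le2sZ_k^2+2h_k.$$

*Step 3: both signs.* Apply the same construction to $(-\lambda_m,-\pi_m,-u_m)$, obtaining a vector $\eta'$. Then $\eta_k-\eta'_k$ lies within $4\sqrt{h_k/s}$ of $[\underline\lambda_k,\overline\lambda_k]$. Adding the two versions of (11) gives $\langle\eta-\eta',u\rangle\le\Lambda+4H+4s\|Z\|^2$. By the Cauchy–Schwarz inequality, the left-hand side of (10) is therefore at most

$$\Lambda+4H+4s\|Z\|^2+4\|u\|\sqrt{H/s}.$$

Choose $s$ to make the last two terms equal, or take a limit if one of them vanishes. $\blacksquare$

### B. Fuel Curves with Bounded Curvature Ratio

We say that $F$ has *curvature ratio at most* $\kappa$ if $F'$ is Lipschitz on $I$ and $0<\mu\le F''\le L$ almost everywhere on $I$, with $L=\kappa\mu$. After changing $F$ outside $I$, these bounds hold on $\mathbb R$.

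*Theorem 2:* Let the buffers be symmetric, and let $F$ have curvature ratio at most $\kappa$. Then

$$V(\mathcal M)\le210\,\gamma\,\kappa^{2/5}\sum_mV(\{m\}).$$

If the buffers are also lossless, then

$$V(\mathcal M)\le76\,\kappa^{1/3}\sum_mV(\{m\}).$$

*Proof:* Put $U=U(\mathcal M)$ and $\sigma=\sum_mU(\{m\})$. Let $u_m$ be optimal schedules for $U$, and define $u$ and $\Lambda$ as in Lemma 3.

*Step 1: a reference price.* Let $\lambda_m$ attain the minimum in (3) for $S=\{m\}$, so that

$$\sum_m\big(D(\lambda_m)+f_m^*(\lambda_m)\big)=\sigma.$$

With $\lambda^0=F'(w)$, the bound $F''\le L$ gives $D(\lambda)\ge\|\lambda-\lambda^0\|^2/(2L)$. The right-hand side is the function $D$ of the fuel curve $Le^2/2$ with load $\lambda^0/L$. Applying Theorem 1 and (3) to that problem yields a price $\nu$ with

$$\frac{\|\nu-\lambda^0\|^2}{2L}+\sum_mf_m^*(\nu)\le\sigma.$$

*Step 2: merging.* Since $f_m(v/2)\le f_m(v)/4$, we have $f_m^*(2\lambda)\le4f_m^*(\lambda)$. The Fenchel inequality at $2\nu$ thus gives

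$$\langle\nu,u\rangle\le\tfrac12\Lambda+2\sigma.$$

We apply Lemma 3 to the prices $2(\lambda_m-\nu)$. As $f_m^*$ is convex and even, these prices satisfy

$$H\le\tfrac12\sum_m\big(f_m^*(4\lambda_m)+f_m^*(4\nu)\big)\le16\sigma.$$

They also satisfy

$$\|Z\|^2\le8\sum_m\|\lambda_m-\lambda^0\|^2+8\|\nu-\lambda^0\|^2\le32L\sigma.$$

For each $k$, let $\lambda_k$ be a value among the $\lambda_{m,k}$ that minimizes $\lambda_{m,k}u_k$. Then $D(\lambda)\le\sum_mD(\lambda_m)\le\sigma$, and (10) gives

$$\langle\lambda-\nu,u\rangle\le\tfrac12\Lambda+32\sigma+32\big(L\sigma^2\|u\|^2\big)^{1/3}.$$

Put $Q=\frac\mu2\|u\|^2$. Combining these estimates with $U=G(u)-\Lambda$ and (4), we obtain

$$U\le35\sigma+32\big(2\kappa\sigma^2Q\big)^{1/3}.\tag{14}$$

*Step 3: a bound on $Q$.* The function $\theta\mapsto G(\theta u)-\theta^2\Lambda$ is maximized over $[0,1]$ at $\theta=1$. Hence $\langle F'(w-u),u\rangle\ge2\Lambda$. Strong convexity gives $G(u)\ge\langle F'(w-u),u\rangle+Q$, so

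$$U\ge\Lambda+Q.\tag{15}$$

Let $U_\mu$ and $G_\mu$ denote the quantities in (2) for the fuel curve $\mu e^2/2$. An optimal schedule $v$ for $U_\mu(\{m\})$ is a best response to $\mu(w-v)$. The function $\Phi(e)=F(e)-\mu e^2/2$ is convex, so Lemma 2(i) gives

$$G(v)-G_\mu(v)\ge\langle\Phi'(w-v),v\rangle\ge0.$$

Thus $U(\{m\})\ge U_\mu(\{m\})$, and Theorem 1 yields $\sigma\ge U_\mu(\mathcal M)$.

Next, Lemma 2(i) with $g=(F')^{-1}$ gives $\langle w-u,u_m\rangle\ge0$ for every $m$. Hence $G_\mu(u)=Q+\mu\langle w-u,u\rangle\ge Q$. Using the schedules $\theta u_m$ in $U_\mu(\mathcal M)$, we conclude that

$$\sigma\ge\theta Q-\theta^2\Lambda\qquad\text{for all }\theta\in[0,1].\tag{16}$$

*Step 4: conclusion.* If $\sigma=0$, then $U=0$ by (14). Otherwise put $\rho=U/\sigma$. We may assume $\rho\ge1$.

For lossless buffers, $\Lambda=0$, and (16) gives $Q\le\sigma$. Then (14) yields $\rho\le35+32(2\kappa)^{1/3}\le76\kappa^{1/3}$.

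In general, (15) allows the choice $\theta=Q/(2U)$ in (16) and gives $Q\le2\sqrt{\sigma U}$. Then

$$\rho\le35+32(4\kappa)^{1/3}\rho^{1/6}\le86\,\kappa^{1/3}\rho^{1/6},$$

so $\rho\le210\kappa^{2/5}$. Lemma 1 transfers both bounds to $V$. $\blacksquare$

*Remark 3:* Bounded asymmetry costs a constant factor. Suppose that, for each buffer, $\overline u_m$ and $|\underline u_m|$ are within a factor $B$ of each other, and so are the distances from $x_{m,0}$ to the two state bounds. Enlarge each buffer to the smallest symmetric one containing it. This does not decrease $U(\mathcal M)$. It multiplies $U(\{m\})$ by at most $B$, as dividing the schedules by $B$ shows. Theorem 2 therefore holds with an extra factor $B$.

### C. Arbitrary Convex Fuel Curves

A linear engine with a brake has no finite curvature ratio. For lossless buffers, the horizon still limits the gain.

*Theorem 3:* For symmetric lossless buffers and every convex $F$,

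$$V(\mathcal M)\le2\sqrt K\sum_mV(\{m\}).$$

*Proof:* Here $V=U$. Let $u=\sum_mu_m$ be jointly optimal. Let $\lambda_m$ attain (3) for $S=\{m\}$, and let $\pi_m$ attain (9) at $\lambda_m$. For $t\in\mathbb R$, put $A_m=\{\lambda_m>t\}$, $B_m=\{\pi_m>t\}$ and

$$c_m(t)=p_m|A_m\triangle B_m|+E_mN(B_m).$$

Since $\psi_m^*(z)=p_m|z|$, we have $f_m^*(\lambda_m)=\int c_m(t)\,dt$. We claim that, for each $t$, one of the sets $A_m$, denoted by $A(t)$, satisfies

$$\langle\mathbf 1_{A(t)},u\rangle\le2\sqrt K\sum_mc_m(t).\tag{17}$$

If some $A_m$ is empty or the whole horizon, choose it, since $\sum_ku_k=0$. Otherwise, $1\le N(A_m)\le2|A_m\triangle B_m|+N(B_m)$ for all $m$, which gives

$$c_m(t)\ge\min\{p_m/2,E_m\}\,N(A_m).\tag{18}$$

In particular, $|u_{m,k}|\le\min\{p_m,2E_m\}\le2c_m(t)$. So if some $A_m$ or its complement has fewer than $\sqrt K$ elements, that $A_m$ satisfies (17).

In the remaining case, choose as $A(t)$ a set with the smallest $N(A_m)$. If $E_m\le\sqrt Kp_m$, then (6) and (18) give

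$$\langle\mathbf 1_{A(t)},u_m\rangle\le E_mN(A_m)\le2\sqrt K\,c_m(t).$$

If $E_m>\sqrt Kp_m$, then $c_m(t)\ge\sqrt Kp_m$, because either $N(B_m)\ge1$ or $|A_m\triangle B_m|\ge\sqrt K$. Hence $\langle\mathbf 1_{A(t)},u_m\rangle\le Kp_m\le\sqrt Kc_m(t)$. This proves (17).

Choose $A(t)$ piecewise constant in $t$. Let $t_0$ lie below all $\lambda_{m,k}$, and put $\lambda=t_0\mathbf 1+\int_{t_0}^\infty\mathbf 1_{A(t)}\,dt$. Each $\lambda_k$ lies between the smallest and the largest $\lambda_{m,k}$. The summands of $D$ are convex and nonnegative, so $D(\lambda)\le\sum_mD(\lambda_m)$. By (17), $\langle\lambda,u\rangle\le2\sqrt K\sum_mf_m^*(\lambda_m)$. The result follows from (4). $\blacksquare$

## IV. WORST-CASE EXAMPLE

In this section, one family of missions shows that all three exponents are optimal.

Fix an integer $R\ge2$ and let $K=2R^2$. The first half of the load consists of $R$ copies of the block $(1,0,\dots,0)$ of length $R$. The second half is the negative of the first. Buffer 1 is a supercapacitor with $p_1=E_1=1$. Buffer 2 is a lossless battery with $p_2=1/R$ and $E_2=R$.

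Let $u_{2,k}=1/R$ in the first half and $u_{2,k}=-1/R$ in the second, and put $u_1=w-u_2$. These schedules are admissible, and

$$u_1+u_2=w,\qquad\|u_1\|^2\le2R.\tag{19}$$

*Theorem 4:* For this mission, up to a constant shift of the load, one can choose $F$ and $q_1$ such that $V(\mathcal M)>0$ and $V(\mathcal M)\ge\rho\,(V(\{1\})+V(\{2\}))$ in each of the following cases:

(a) $\rho=R/2$, with $q_1=0$ and $F(e)=e^+$.

(b) $\rho=R/5$, with $q_1=0$ and curvature ratio $\kappa=R^3$.

(c) $\rho=R/11$, with $q_1>0$, curvature ratio $\kappa=R^{5/2}$, and $\gamma$ arbitrarily close to one.

*Proof:* (a) The schedules (19) save $R$. We bound the separate savings by (3) and (9). For buffer 1, let $\lambda=\pi$ be the indicator of the first half. For buffer 2, take $\lambda=w^+$ and $\pi=0$. Both prices have $D(\lambda)=0$ and give the bound $1$.

(b), (c) Put $\delta=R^{-2}$ and $\Delta=\kappa\delta$. Define $F$ by $F(0)=F'(0)=0$, with $F''=\kappa$ on $(-\delta,\delta)$ and $F''=1$ outside $[-\delta,\delta]$. Then $F(\pm1)\ge7\Delta/8$ and $\Delta\le F'(1)\le\Delta+1$. By (19),

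$$U(\mathcal M)\ge\tfrac74R\Delta-r_1R.$$

For buffer 2, the choice $\lambda=F'(w)$ and $\pi=0$ gives $U(\{2\})\le2\Delta+2$.

For buffer 1, let $\pi=\Delta$ in the first half and $\pi=-\Delta$ in the second. Put $\lambda_k=F'(w_k)$ at the $2R$ peaks, and $\lambda_k=\pi_k$ elsewhere. Then $D(\lambda)\le K\Delta\delta/2=\Delta$ and $\mathrm{TV}(\pi)=2\Delta$. At each peak, $\psi_1^*(\lambda_k-\pi_k)\le\min\{1,1/(2r_1)\}$. Hence

$$U(\{1\})\le3\Delta+\min\{2R,R/r_1\}.$$

In case (b), $\Delta=R$ and $r_1=0$. In case (c), $\Delta=\sqrt R$, and we take $r_1=\Delta$. In both cases, $U(\{1\})+U(\{2\})\le8\Delta$. The ratios for $U$ are thus at least $7R/32$ and $3R/32$, respectively.

Finally, shift the load and the argument of $F$ so that the supplied power is positive, and add a large linear term to $F$. Neither change affects $U$, because schedules sum to zero. In case (c), set $q_1=r_1/c$. As the linear term grows, we can take $c\to\infty$ and $\gamma\to1$, so Lemma 1 gives the claim for $V$. $\blacksquare$

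These instances use only the components of [1]. The fuel curve in (b) and (c) is that of three quadratic engines whose ranges of marginal cost are consecutive.

For a numerical illustration, take $R=10$, so $K=200$, and lossless buffers. With a linear engine and a brake, each buffer alone saves one unit of fuel, while together they save ten. With $F(e)=e^2/2$, the joint saving is again ten, but the schedule $u_1$ of the supercapacitor already saves nine.

## V. CONCLUSIONS

We compared joint and separate management of charge-sustaining integrators with constant limits on one node, for a time-invariant convex fuel curve. With a quadratic fuel curve, the joint saving is at most $\gamma$ times the sum of the separate savings, and $\gamma=1$ for lossless buffers. For symmetric buffers, the worst-case ratio has order $\kappa^{1/3}$ without losses, and order $\kappa^{2/5}$ with quadratic losses and fixed $\gamma>1$. For symmetric lossless buffers and arbitrary convex fuel curves, it has order $\sqrt K$.

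We have not optimized the constants. It remains open whether the factor $B$ in Remark 3 can be removed, and whether Theorem 3 extends to lossy buffers.
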